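# Recurrent Neural Networks with a Suitable Sigmoid Are Universal Approximators for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) are a standard model of open dynamical systems. Schäfer and Zimmermann [1] showed that they approximate such systems over a finite horizon, with no bound on the number of neurons. The known extensions to an infinite horizon assume that the system is stable or forgets its past. In this paper we prove that every continuous sigmoid has an arbitrarily small modification with which RNNs approximate every bounded Hölder continuous system, uniformly over all times, initial states and input sequences. Chaotic systems are included. For a scalar input, $J$ states and $n$ outputs, $O(J+n)$ neurons suffice for every accuracy. For Lipschitz systems with $I$ inputs, $O(\varepsilon^{-(I-1)})$ neurons give accuracy $\varepsilon$. Both orders are optimal. If the output may lag by two steps, a network with $O(J+n+I^2)$ neurons makes no error at all. The modification is necessary: with a Hölder continuous sigmoid, such as the hyperbolic tangent, some Lipschitz system is approximated no better than by a constant.

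## 1 Introduction

Recurrent neural networks (RNNs) describe an input-driven process by a nonlinear state space model. Once identified, such a model can be run for any number of steps. It is therefore natural to ask for how long it can remain accurate, and how large its state has to be.

Schäfer and Zimmermann [1] derived the universality of RNNs from the feedforward theorem of Hornik, Stinchcombe, and White [2]. Their network approximates the state transition, so its errors may accumulate. For this reason the horizon is fixed in advance. The number of neurons depends on the horizon, the accuracy and the system.

Later work reaches an infinite horizon by restricting the system. Grigoryeva and Ortega [3] treat filters with fading memory, Pan, Hutter, and Bölcskei [4] give optimal rates for classes of such filters, and Álvarez-López, Ortega, and Rossmannek [5] prove a counterpart in continuous time. Hanson and Raginsky [6] assume stability, and Bishop [7] assumes contraction on average. Ságodi and Park [8] cover classes of multistable autonomous flows, apart from a small set of initial states. None of these results applies to a general driven system, in which a small change of one input can have a large and permanent effect.

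A second line of work makes the network size independent of the accuracy. Maiorov and Pinkus [9] achieve this for feedforward networks by combining Kolmogorov's superposition theorem [10] with a specially built sigmoid. Yarotsky [11] does so with elementary activation functions. Abadie, Hutter, and Bölcskei [12] approximate a static function by an RNN of fixed size whose error decreases with its running time. These constructions leave a positive error in each evaluation, which an unstable system amplifies.

In this paper we remove the finite horizon from the theorem of [1] without any assumption of stability or fading memory. We keep the architecture of [1] and, as in [9], use one specially built sigmoid. The main idea is to carry an encoding of the state through time *exactly*, and to approximate only in a readout that is never fed back. We first fix the systems and networks (sec. 2) and collect the required facts on feedforward networks (sec. 3). Then we prove the approximation theorem (sec. 4) and show that its hypotheses are needed and that the resulting orders of network size are optimal (sec. 5). A summary and open questions follow (sec. 6).

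## 2 Open Dynamical Systems and RNNs on an Infinite Horizon

Let $X=[0,1]^J$ and $U=[0,1]^I$, and let $|\cdot|$ denote the maximum norm. An open dynamical system is a pair of continuous maps $g:X\times U\to X$ and $h:X\to\mathbb R^n$. For $t=0,1,2,\dots$ it evolves by

$$\begin{aligned}s_{t+1}&=g(s_t,u_t)&&\text{state transition}\\ y_t&=h(s_t)&&\text{output equation.}\end{aligned}\tag{1}$$

As in [1], the class $RNN^{I,n}(f)$ consists of the networks

$$\begin{aligned}\bar s_{t+1}&=f(A\bar s_t+Bu_t-\theta)\\ \bar y_t&=C\bar s_t,\end{aligned}\tag{2}$$

where $f$ acts on each component. The dimension $\bar J$ of $\bar s_t$ is the number of neurons.

**Definition 1.** *A sigmoid is a continuous, non-decreasing, bounded and non-constant function $f:\mathbb R\to\mathbb R$.*

**Definition 2.** *A modulus is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. For $L\in\mathbb N$ and given $J,I,n$, the class $\mathcal S_L(\omega)$ consists of the systems with $|h|\le L$ for which $g$ and $h$ have modulus of continuity at most $L\omega$. The union over all $L,J,I,n$ is denoted by $\mathcal S(\omega)$.*

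Every $\mathcal S(\omega)$ contains all Lipschitz systems. If $\omega(\delta)=1/(2+\ln(1/\delta))$ on $(0,1]$ and $\omega$ is constant beyond $1$, it contains all Hölder continuous systems of all exponents. Every continuous system lies in some $\mathcal S(\omega)$.

**Remark 1.** *The cubes are only a normalisation. If a system on $\mathbb R^J\times\mathbb R^I$ has bounded inputs and the states it reaches stay bounded, we enclose both in boxes, clip $g$ to the state box, and rescale. The proof in [1] also assumes bounded states and inputs. The theorem there is stated for measurable $g$, but a uniform error bound requires continuity: the output of equation (2) is continuous in the inputs and cannot follow a jump.*

## 3 Superposition Theorems for Feedforward Neural Networks

We recall two classical theorems and then prove three auxiliary lemmas.

**Theorem 1. (Kashin [13])** *There is an absolute constant $\kappa_0\in(0,1]$ such that, for every even $N$, the space $\mathbb R^N$ has a subspace of dimension $N/2$ on which $\|x\|_1\ge\kappa_0\sqrt N\,\|x\|_2$.*

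**Theorem 2. (Bary [14])** *Every continuous real function on a compact interval can be written as $\sum_{l=1}^3\alpha_l\circ\beta_l$, where all $\alpha_l,\beta_l$ are absolutely continuous functions on compact intervals.*

Put $\kappa=\kappa_0^2/16$. The first lemma is a form of Kolmogorov's theorem in which the inner functions repeat periodically. This repetition will let us close the feedback loop. The category argument and the final reparametrisation follow Kahane [15]. That Kashin's subspaces yield expansions which tolerate damaged coefficients is known from Lyubarskii and Vershynin [16].

**Lemma 1.** *Let $N$ be even and $q\le N/2$, and let $m_1,\dots,m_d\le N$ be positive integers with $\sum_i1/m_i\le\kappa/2$. There are vectors $v_1,\dots,v_N\in\mathbb R^q$ and Lipschitz functions $\psi_{ij}:[0,1]\to\mathbb R$, where $\psi_{ij}$ depends only on $i$ and on $j$ modulo $m_i$, with the following property. Every continuous map $F$ from a closed subset of $[0,1]^d$ to $\mathbb R^q$ has the form*

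$$F(x)=\sum_{j=1}^Nv_j\,\varphi_j(z_j(x)),\qquad z_j(x)=\sum_{i=1}^d\psi_{ij}(x_i),\tag{3}$$

*with continuous functions $\varphi_j:\mathbb R\to\mathbb R$.*

*Proof.* By Tietze's theorem we may assume that $F$ is defined on the whole cube.

*The vectors.* Choose the $v_j$ so that $a\mapsto(v_j\cdot a)_j$ maps $\mathbb R^q$ injectively into the subspace of theorem 1. For every set $S$ of at most $\kappa N$ indices, the Cauchy–Schwarz inequality gives $\sum_{j\in S}|v_j\cdot a|\le\frac14\sum_{j}|v_j\cdot a|$. Equip $\mathbb R^q$ with the norm

$$\|y\|=\min\Big\{\max_j|\sigma_j|:\ y=\sum_j\sigma_jv_j\Big\}.$$

Its dual norm is $\sum_j|v_j\cdot a|$. Hence

$$\Big\|\sum_{j\in S}\sigma_jv_j\Big\|\le\tfrac14\max_{j\in S}|\sigma_j|\qquad\text{whenever }\#S\le\kappa N.\tag{4}$$

*The inner functions.* Let $Q\in\mathbb N$. Remove from $[0,1]$ the open intervals $(l/Q,(l+1)/Q)$ with $l\equiv j\pmod{m_i}$. What remains is a finite union of disjoint closed intervals, possibly single points, of length at most $N/Q$. Call them $(i,j)$-blocks. A $j$-cell is a product of one $(i,j)$-block for each $i$. A coordinate $x_i$ is removed for at most one residue class of $j$ modulo $m_i$. Therefore every $x$ satisfies

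$$\#\{j:\ x\text{ lies in no }j\text{-cell}\}\le\sum_i\lceil N/m_i\rceil\le\kappa N.\tag{5}$$

Consider the families $(\psi_{ij})$ of continuous non-decreasing functions with the required periodicity. They form a complete metric space under the uniform distance. Call a family $Q$-separating if, for every $j$, the function $z_j$ maps distinct $j$-cells to disjoint sets. This is an open condition.

For large $Q$, any given family is close to one whose functions are constant on their blocks and linear in between. We can choose all these constants linearly independent over $\mathbb Q$, apart from the periodic repetitions. The resulting family is $Q$-separating. By Baire's theorem, some family is $Q$-separating for infinitely many $Q$, and we fix it. Its functions are strictly increasing, because an interval of constancy would contain two blocks for all large $Q$.

*The outer functions.* Suppose that $\|F(x)\|\le1$ for all $x$. A fine partition of unity yields continuous $\sigma_j:[0,1]^d\to[-1,1]$ with $\|F-\sum_j\sigma_jv_j\|\le1/8$ everywhere. Choose a separating $Q$ so large that each $\sigma_j$ varies by at most $1/8$ on each $j$-cell. The images of the $j$-cells under $z_j$ are disjoint and compact. So there is a continuous $\varphi_j:\mathbb R\to[-1,1]$ which, on the image of each $j$-cell, equals a value taken by $\sigma_j$ in that cell.

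Now $|\sigma_j(x)-\varphi_j(z_j(x))|$ is at most $1/8$ if $x$ lies in a $j$-cell, and at most $2$ otherwise. Equations (4) and (5) give

$$\Big\|F(x)-\sum_jv_j\varphi_j(z_j(x))\Big\|\le\tfrac18+\tfrac18+\tfrac12=\tfrac34.$$

We repeat this step with the rescaled remainder. The successive corrections to $\varphi_j$ are bounded by $(3/4)^k$, and their sums satisfy equation (3).

*The Lipschitz property.* Let $\rho_i$ be the function $\sum_{j\le m_i}\psi_{ij}$, rescaled affinely to an increasing homeomorphism of $[0,1]$. Each $\psi_{ij}\circ\rho_i^{-1}$ is Lipschitz. Applying equation (3) to $F(\rho_1(x_1),\dots,\rho_d(x_d))$ shows that these functions can replace the $\psi_{ij}$. q.e.d.

In equation (3) every variable passes through two nonlinearities. In an RNN the newest input passes through only one before it reaches the output. The next lemma handles such a variable $\tau$. Forming products from difference quotients is a familiar device, see [17].

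**Lemma 2.** *Let $H(x,\tau)$ be a continuous real function on a compact box in $\mathbb R^p\times\mathbb R$, $p\ge1$, and let $\delta>0$. There are a vector $\Psi(x)$ of $4p$ Lipschitz functions, each depending on a single coordinate of $x$, a continuously differentiable $\Phi:\mathbb R\to\mathbb R$, affine functions $\ell_k$ and numbers $b_k$ such that*

$$\Big|H(x,\tau)-\sum_{k=1}^{4^p}b_k\,\Phi\big(\ell_k(\Psi(x),\tau)\big)\Big|\le\delta\quad\text{on the box.}\tag{6}$$

*Proof.* We may take the box to be $[0,1]^{p+1}$. Let $\chi_0:\mathbb R\to[0,1]$ equal $1$ within distance $1/3$ of the even integers, equal $0$ within distance $1/3$ of the odd integers, and be linear in between. Put $\chi_1=1-\chi_0$. For $o\in\{0,1\}$ let $\pi_o$ equal $k$ on $[k-\frac23,k+\frac23]$ for every integer $k\equiv o\pmod2$, and be linear in between. Wherever $\chi_o(a)>0$, the value $\pi_o(a)$ is an integer within $2/3$ of $a$.

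Choose $Q$ so large that $H$ changes by at most $\delta/2$ when $x$ moves by at most $1/Q$. Choose a continuous $\varphi:\mathbb R\to\mathbb R$ with

$$\varphi\Big(\tau+2\sum_i(Q+1)^{i-1}k_i\Big)=H(k/Q,\tau)\qquad\text{for }k\in\{0,\dots,Q\}^p,\ \tau\in[0,1].$$

This is possible because different $k$ give disjoint closed intervals of arguments. For $o\in\{0,1\}^p$ put

$$\zeta_o=\tau+2\sum_i(Q+1)^{i-1}\pi_{o_i}(Qx_i),\qquad a_{o,i}=\chi_{o_i}(Qx_i).$$

The products $\prod_ia_{o,i}$ are non-negative and sum to $1$ over $o$. Wherever such a product is positive, $|\varphi(\zeta_o)-H(x,\tau)|\le\delta/2$. Hence $\sum_o\varphi(\zeta_o)\prod_ia_{o,i}$ is within $\delta/2$ of $H$.

Let $\Phi$ be a $p$-fold antiderivative of $\varphi$. For $\mu>0$ we have

$$\mu^{-p}\sum_{S\subseteq\{1,\dots,p\}}(-1)^{p-\#S}\,\Phi\Big(\zeta_o+\mu\sum_{i\in S}a_{o,i}\Big)=\int_{\prod_i[0,a_{o,i}]}\varphi\Big(\zeta_o+\mu\sum_it_i\Big)\,dt.$$

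As $\mu\to0$, the right side tends uniformly to $\varphi(\zeta_o)\prod_ia_{o,i}$. Fixing a small $\mu$ and summing over $o$ gives equation (6), where $\Psi$ consists of the functions $\chi_0,\chi_1,\pi_0,\pi_1$ evaluated at each $Qx_i$. q.e.d.

The last lemma stores countably many functions in one sigmoid. This idea is due to Maiorov and Pinkus [9].

**Lemma 3.** *Let $f_0$ be a sigmoid and $\eta>0$, and let $\mathcal G$ be a countable set of absolutely continuous functions on compact intervals. There is a sigmoid $f$ with $\sup|f-f_0|<\eta$, which equals $f_0$ outside an interval of length less than $\eta$ and is absolutely continuous on that interval, such that every $\gamma\in\mathcal G$ satisfies*

$$\gamma=b_0+b_1\,f\circ\ell_1+b_2\,f\circ\ell_2\tag{7}$$

*on its domain, for suitable numbers $b_0,b_1,b_2$ and affine functions $\ell_1,\ell_2$.*

*Proof.* Each $\gamma$ is the difference of the strictly increasing, absolutely continuous functions $\gamma^+(x)=x+\int^x|\gamma'|$ and $\gamma^-=\gamma^+-\gamma$. List all $\gamma^\pm$ in one infinite sequence. Choose $a<a'$ with $a'-a<\eta$ and $0<f_0(a')-f_0(a)<\eta$. Split each of $[a,a')$ and $[f_0(a),f_0(a'))$ into a sequence of consecutive intervals. Let $f$ map the $k$-th interval of the first splitting onto the $k$-th interval of the second by an affinely rescaled copy of the $k$-th function. Elsewhere put $f=f_0$.

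Then $f$ is a sigmoid within $\eta$ of $f_0$, and equation (7) holds. Since $f$ is monotone and $\int_a^{a'}f'=f(a')-f(a)$, it is absolutely continuous on $[a,a']$. q.e.d.

## 4 Universal Approximation Theorem for RNNs on an Infinite Horizon

We now show that one sigmoid serves all systems in $\mathcal S(\omega)$ for all time.

**Definition 3.** *A network (eq. 2) approximates a system (eq. 1) with accuracy $\varepsilon$ if there is a continuous map $\iota:X\to\mathbb R^{\bar J}$ such that, with $\bar s_0=\iota(s_0)$,*

$$|\bar y_t-y_t|\le\varepsilon\qquad\text{for all }t\ge0,\ s_0\in X\text{ and }u_0,u_1,\ldots\in U.$$

*It reproduces the system with delay $k$ if, in the same sense, $\bar y_{t+k}=y_t$.*

**Definition 4.** *For $K\in\mathbb N$ let*

$$E_K(g,h)=\max_{s\in X}\ \min_P\ \max_{u\in U}\,|h(g(s,u))-P(u)|,$$

*where $P$ ranges over the polynomial maps $\mathbb R^I\to\mathbb R^n$ of total degree at most $K$.*

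This quantity concerns only the effect of one input on the next output. By Jackson's theorem, $E_K\to0$ for every continuous system, and $E_K=O(K^{-r})$ if $g$ and $h$ have Lipschitz derivatives of order $r-1$.

**Theorem 3. (Universal Approximation for All Time)** *Let $\omega$ be a modulus, $f_0$ a sigmoid and $\eta>0$. There is a sigmoid $f$ with $\sup|f-f_0|<\eta$, which equals $f_0$ outside an interval of length less than $\eta$ and is absolutely continuous on that interval, such that the following holds for every system in $\mathcal S(\omega)$. Here $c$ is an absolute constant.*

*(a) For every $\varepsilon>0$, an element of $RNN^{I,n}(f)$ approximates the system with accuracy $\varepsilon$. For any $K\ge1$ with $E_K(g,h)\le\varepsilon/4$, it can be chosen with*

$$\bar J\le c\,4^I(J+n+I)\binom{K+I-1}{I-1}.\tag{8}$$

*(b) An element of $RNN^{I,n}(f)$ with $\bar J\le c\,(J+n+I^2)$ reproduces the system with delay two.*

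*For systems in $\mathcal S_L(\omega)$, the parameters $A,B,C,\theta$ depend only on $J,I,n,L$ and, in (a), on $K$ and $\varepsilon$. The individual system enters only through the initial state of the network.*

*Proof.* There are four steps. In the first three we build a network of *units*. The value of a unit at time $t+1$ is $\gamma(\ell)$, where $\ell$ is an affine function of $u_t$ and of the unit values at time $t$, and $\gamma$ is an absolutely continuous function belonging to that unit. The fourth step replaces the units by neurons.

*Step 1: One system for a compact class.* Fix $J,I,n$ and a non-empty set $\mathcal K$ of systems that is compact in the uniform norm. Every non-empty compact metric space is a continuous image of the Cantor set $\Lambda\subset[0,1]$. So there is a continuous surjection $\lambda\mapsto(g_\lambda,h_\lambda)$ from $\Lambda$ onto $\mathcal K$. We make $\lambda$ part of the state, in the spirit of the Cantor set encodings of Siegelmann and Sontag [18], and add a countdown for the start. On

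$$Z=\Lambda\times X\times\{0,\tfrac14,\tfrac12,\tfrac34,1\}\subset[0,1]^{J+2}$$

define the continuous maps

$$\Gamma((\lambda,s,k),u)=\begin{cases}(\lambda,s,k-\frac14)&\text{if }k>0,\\(\lambda,g_\lambda(s,u),0)&\text{if }k=0,\end{cases}\qquad Y(\lambda,s,k)=h_\lambda(s).$$

Given a system in $\mathcal K$, fix a $\lambda$ that represents it. Put $\xi_{-4}=(\lambda,s_0,1)$, $u_{-4}=\dots=u_{-1}=0$ and $\xi_{t+1}=\Gamma(\xi_t,u_t)$. Then $\xi_t=(\lambda,s_t,0)$ and $Y(\xi_t)=y_t$ for all $t\ge0$.

Our feedback loop will pass through two nonlinearities, so we advance the state by two steps at a time. Put $W=Z\times U\times U$ and $G(\xi,u,u')=\Gamma(\Gamma(\xi,u),u')$. For $t\ge-2$ let

$$w_t=(\xi_{t-2},u_{t-2},u_{t-1})\in W,\qquad\text{so that}\qquad\xi_t=G(w_t).$$

*Step 2: The state transition.* Put

$$m=\lceil4(J+2)/\kappa\rceil,\qquad m'=\lceil8I/\kappa\rceil,\qquad q=m+n,\qquad N=2(m+m'+n).$$

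We apply lemma 1 on $W$, with $m_i=m$ for the $J+2$ coordinates of $\xi$ and $m_i=m'$ for the $2I$ input coordinates. Writing coordinates as superscripts, we have

$$z_j(w_t)=e_j(\xi_{t-2})+\sum_{i>J+2}\psi_{ij}(w_t^i),\qquad e_j(\xi):=\sum_{i\le J+2}\psi_{ij}(\xi^i).\tag{9}$$

By periodicity, each of the $N$ functions $e_j$ is a component of $e=(e_1,\dots,e_m)$. The vector $e(\xi)$ is our encoding of the state. Since it has only $m$ components, lemma 1 applies to the map $(e\circ G,Y\circ G):W\to\mathbb R^q$, which is built from the lemma's own inner functions. Together with theorem 2 this gives

$$\begin{pmatrix}e(G(w))\\Y(G(w))\end{pmatrix}=\sum_{j=1}^N\sum_{l=1}^3v_j\,\alpha_{jl}\big(\beta_{jl}(z_j(w))\big)\qquad\text{for all }w\in W,\tag{10}$$

with absolutely continuous $\alpha_{jl},\beta_{jl}$. We prescribe the values of four groups of units.

| Group | Values at time $t\ge0$ | Number of units |
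|---|---|---|
| 1 | the components of $u_{t-1}$ | $I$ |
| 2 | $\psi_{ij}(w_t^i)$ for $i>J+2$, $j\le m'$ | $2Im'$ |
| 3 | $\beta_{jl}(z_j(w_{t-1}))$ | $3N$ |
| 4 | $\alpha_{jl}(\beta_{jl}(z_j(w_{t-2})))$ | $3N$ |

We check that these values obey a recursion of the required form. By equation (10) with $w=w_{t-2}$, both $e(\xi_{t-2})$ and $Y(\xi_{t-2})$ are linear functions of group 4 at time $t$. By equation (9), $z_j(w_t)$ is then a linear function of groups 2 and 4 at time $t$. The values at time $t+1$ arise as follows:

- Group 1 applies the identity to the components of $u_t$.
- Group 2 applies $\psi_{ij}$ to a component of $u_t$ or of group 1.
- Group 3 applies $\beta_{jl}$ to $z_j(w_t)$.
- Group 4 applies $\alpha_{jl}$ to the corresponding unit of group 3.

Thus a network that starts with the prescribed values keeps them for all time. A fixed linear function of its units at time $t+2$ equals $Y(\xi_t)=y_t$. It has $I+2Im'+6N=O(J+n+I^2)$ units.

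*Step 3: The output equation.* Assume in addition that $E_K\le\delta$ throughout $\mathcal K$, where $\delta>0$. We remove the delay at the cost of an error $3\delta$. Define

$$H(w,u',u)=Y\big(\Gamma(\Gamma(G(w),u'),u)\big),\qquad\text{so that}\qquad y_t=H(w_{t-2},u_{t-2},u_{t-1})\quad(t\ge0).$$

For fixed $(w,u')$, the map $H(w,u',\cdot)$ is either constant or of the form $h_\lambda(g_\lambda(s,\cdot))$. It is therefore within $\delta$ of a polynomial map of degree at most $K$. By uniform continuity there are finite continuous partitions of unity $(\rho_\mu)$ on $W$ and $(\rho'_\nu)$ on $U$, and polynomial maps $P_{\mu\nu}$ of degree at most $K$, such that

$$\tilde H(w,u',u)=\sum_{\mu,\nu}\rho_\mu(w)\rho'_\nu(u')P_{\mu\nu}(u)$$

is within $2\delta$ of $H$.

We now use a standard fact on ridge polynomials, see [17]. The homogeneous polynomials of degree $K$ in $u$ form a space of dimension $D=\binom{K+I-1}{I-1}$, which has a basis $(a_1\cdot u)^K,\dots,(a_D\cdot u)^K$. By differentiation, the functions $(a_k\cdot u)^l$ with $k\le D$ and $0\le l\le K$ span all polynomials of degree at most $K$. Hence

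$$\tilde H(w,u',u)=\sum_{k,l,\nu}F_{kl\nu}(w)\,\rho'_\nu(u')\,(a_k\cdot u)^l$$

with continuous $F_{kl\nu}:W\to\mathbb R^n$. Expand each map $(0,F_{kl\nu}):W\to\mathbb R^q$ by equation (3), with the same $z_j$ and $v_j$ as in step 2. Let $v'_j$ consist of the last $n$ entries of $v_j$. Collecting terms, we obtain

$$\tilde H(w,u',u)=\sum_{j=1}^N\sum_{k=1}^Dv'_j\,H_{jk}\big(z_j(w),u',a_k\cdot u\big)\tag{11}$$

with continuous real functions $H_{jk}$.

Apply lemma 2 to each $H_{jk}$, with $p=I+1$, $x=(z_j(w),u')$ and $\tau=a_k\cdot u$. Choose its tolerance so small that the total error in equation (11) is at most $\delta$. For each pair $(j,k)$, with the corresponding $\Psi,\Phi,\ell_i$, we add two groups of units.

| Group | Values at time $t\ge0$ | Number of units |
|---|---|---|
| 5 | the components of $\Psi(z_j(w_{t-1}),u_{t-1})$ | $4(I+1)$ |
| 6 | $\Phi\big(\ell_i(\Psi(z_j(w_{t-2}),u_{t-2}),\,a_k\cdot u_{t-1})\big)$ | $4^{I+1}$ |

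At time $t+1$, each unit of group 5 applies a Lipschitz function to $z_j(w_t)$ or to a component of $u_t$. Each unit of group 6 applies $\Phi$ to an affine function of $u_t$ and of group 5 at time $t$. So these values also obey a recursion of the required form, and groups 1 to 4 are unaffected. A fixed linear function of the groups 6 at time $t$ is within $3\delta$ of $y_t$ for every $t\ge0$. We have added at most $2\cdot4^{I+1}ND$ units.

*Step 4: One activation function.* The classes $\mathcal S_L(\omega)$ are compact by the Arzelà–Ascoli theorem. So are their subclasses $\{E_K\le\delta\}$, because $E_K$ is continuous in $(g,h)$. Carry out steps 1 and 2 for every class $\mathcal S_L(\omega)$ in all dimensions. Carry out steps 1 to 3 for every such subclass with $K\in\mathbb N$ and rational $\delta>0$.

This gives countably many finite networks, none of which depends on $f$. By compactness of $W$ and $U$, the argument of each unit stays in a fixed compact interval for all $t\ge0$. Let $\mathcal G$ consist of the functions of all these units on these intervals, and let $f$ be given by lemma 3.

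Replace a unit with function $\gamma$ and argument $a$ by two neurons with values $f(\ell_1(a))$ and $f(\ell_2(a))$, as in equation (7). Every unit value is an affine function of the neuron values at the same time. Hence the argument of every neuron at time $t+1$ is an affine function of $u_t$ and the neurons at time $t$. This is the state transition of equation (2). One further neuron with a constant non-zero value supplies the constant term of the output.

The initial values of the neurons are read off from the tables at $t=0$. They depend only on $\lambda$ and, continuously, on $s_0$. Step 2 now gives (b). For (a), choose a rational $\delta\in[\varepsilon/4,\varepsilon/3]$ and use step 3. Since $N=O(J+n+I)$ and $I^2\le4^I$, the bound (8) follows. q.e.d.

**Corollary 1.** *Let $f$ be as in theorem 3.*

*(a) For $I=1$, every system in $\mathcal S(\omega)$ is approximated with arbitrary accuracy by networks with $O(J+n)$ neurons, where the implied constant is absolute. On any finite horizon the same holds for every continuous system.*

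*(b) If $g$ and $h$ have Lipschitz derivatives of order $r-1$, then $O(\varepsilon^{-(I-1)/r})$ neurons give accuracy $\varepsilon$ as $\varepsilon\to0$. The exponent does not depend on $J$.*

*Proof.* The binomial coefficient in equation (8) equals $1$ for $I=1$. On a finite horizon, replacing $g$ and $h$ by sufficiently close Lipschitz maps changes the outputs arbitrarily little, by uniform continuity and induction on $t$. This gives (a). For (b) take $K=O(\varepsilon^{-1/r})$. q.e.d.

## 5 Limits of Universal Approximation for RNNs

Theorem 3 modifies the sigmoid, and it fixes a modulus in advance. Neither can be avoided. Note that outputs in $[0,1]$ are approximated with accuracy $1/2$ by a constant.

**Proposition 1.** *For every sigmoid $f$ there is a continuous system with $J=I=n=1$ and $h(s)=s$ that no element of $RNN^{1,1}(f)$ approximates with an accuracy below $1/2$. If, for some $\alpha>0$, $f$ is $\alpha$-Hölder on all bounded intervals, the system can be chosen Lipschitz.*

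*Proof.* We use only $s_0=0$. Call a network $R$-bounded if $\bar J\le R$ and all entries of $A,B,C,\theta,\bar s_0$ lie in $[-R,R]$.

By compactness there is a sequence $1=\delta_0>\delta_1>\cdots$ tending to $0$ with the following property. For every $t\ge1$ and every $t$-bounded network, the outputs $\bar y_{t+1}$ under the inputs $(\delta_t,0,0,\dots)$ and $(0,0,\dots)$ differ by at most $1/t$. Choose a continuous $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ and $\gamma(\delta_t)=\delta_{t-1}$, and put $g(s,u)=\min\{1,\gamma(s)+u\}$. The two inputs give $y_{t+1}=1$ and $y_{t+1}=0$. A network with accuracy $\varepsilon$ therefore satisfies $1\le2\varepsilon+1/t$ for all large $t$, so $\varepsilon\ge1/2$.

The second claim follows from an entropy count. We may assume $\alpha<1$. Fix an integer $M>1/\alpha$. For each $t\ge1$, divide $[2^{-t},2^{1-t}]$ into $M^t$ intervals of length $(2M)^{-t}$, and give each interval an independent fair random bit. Let $\varphi$ vanish at $0$ and on the intervals with bit $0$. On the intervals with bit $1$, let it be the symmetric tent of height $(2M)^{-t}$. Then

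$$g(s,u)=\min\{1,\,2Ms+\varphi(u)\}$$

is Lipschitz. If $u_0$ is the midpoint of an interval of level $t$ and all later inputs vanish, then $y_{t+1}$ equals the bit of that interval.

Fix an integer $R\ge3$. The constants $c_i\ge1$ below depend only on $R$ and $f$. Take two $R$-bounded networks of equal size whose parameters, including $\bar s_0$, differ by at most $\delta\le1$, and give them the same inputs. Since $f$ is bounded, all its arguments stay in a fixed bounded interval. Thus $\Delta_k=\delta+|\bar s_k-\bar s'_k|$ satisfies $\Delta_0\le2\delta$ and $\Delta_{k+1}\le c_1\Delta_k^\alpha$. It follows that $\Delta_k\le2c_1^{1/(1-\alpha)}\delta^{\alpha^k}$, so the outputs at time $t+1$ differ by at most $c_2\delta^{\alpha^{t+1}}$. This equals $1/R$ for $\delta=(c_2R)^{-\alpha^{-t-1}}$.

Two networks that attain accuracy $\frac12-\frac1R$ for different bit patterns of level $t$ must differ by at least $2/R$ at time $t+1$ on some input. Cover the parameter sets by cubes of side $\delta$. Each cube accounts for at most one pattern, so $R$-bounded networks attain this accuracy for at most $\exp(c_3\alpha^{-t})$ of the $2^{M^t}$ patterns. As $M>1/\alpha$, this fraction tends to $0$. Hence almost surely no $R$-bounded network has accuracy $\frac12-\frac1R$. A countable union over $R$ completes the proof. q.e.d.

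Next we show that both orders in corollary 1 are optimal in the worst case, whatever sigmoid is chosen.

**Proposition 2.** *Let $f$ be any sigmoid.*

*(a) For $I=1$ and all $J,n$, some Lipschitz system requires $\bar J\ge\max\{J,n\}$ for every accuracy below $1/2$.*

*(b) Let $I\ge2$ and $r\in\mathbb N$. There is $c'>0$ such that, for every small $\varepsilon$, some system with $J=n=1$, $h(s)=s$ and $g$ in a fixed ball of the Sobolev space $W^{r,\infty}$ requires $\bar J\ge c'\varepsilon^{-(I-1)/r}$ for accuracy $\varepsilon$.*

*Proof.* (a) If $J\ge n$, take $g(s,u)=(u,s^1,\dots,s^{J-1})$ and $h(s)=(s^J,0,\dots,0)$. The first component of $y_{J+i}$ is then $u_i$. Fix $s_0$ and suppose $\bar J<J$. By the Borsuk–Ulam theorem, two opposite boundary points $(u_0,\dots,u_{J-1})$ of $[0,1]^J$ lead to the same $\bar s_J$. They differ by $1$ in some coordinate. Under equal later inputs the network outputs agree from time $J$ on, so one of the errors is at least $1/2$.

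If $n>J$, take $g(s,u)=(u,0,\dots,0)$, and let $h$ trace a polygon through all points of $\{-1,1\}^n$ as $s^1$ runs through $[0,1]$. If $\bar J<n$, some $a\ne0$ is orthogonal to the range of $C$. For a point $y\in\{-1,1\}^n$ with the signs of $a$ we get $a\cdot(y-\bar y_1)=\|a\|_1$, and hence $|y-\bar y_1|\ge1$.

(b) Gordon, Maiorov, Meyer, and Reisner [19] proved the following. For every $N$, some $F$ in the unit ball of $W^{r,\infty}$ on the Euclidean ball of $\mathbb R^I$ has uniform distance at least $c(I,r)N^{-r/(I-1)}$ from every sum of $N$ continuous ridge functions $\varphi_j(a_j\cdot u)$. After extension and rescaling, which only change the constants, $F$ maps $U$ into $[0,1]$. Put $g(s,u)=F(u)$. Then $y_1=F(u_0)$, while for fixed $s_0$ the output $\bar y_1$ is a sum of $\bar J$ ridge functions of $u_0$. q.e.d.

Finally, exact reproduction needs some delay, even for a scalar input.

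**Proposition 3.** *No network of the form (2), with any activation function, reproduces the system $g(s,u)=1/(1+s+u^2)$, $h(s)=s$ with delay zero.*

*Proof.* Suppose that $\bar y_1=y_1$ always holds. Separating the neurons with input weight zero from the other $N\ge1$ neurons, we get

$$g(s,u)=b(s)+\sum_{j=1}^N\varphi_j(u+\tau_j(s))\qquad\text{for }s,u\in[0,1],$$

where the $\tau_j$ are continuous and $\tau_j(0)=0$. Choose distinct $x_0,\dots,x_N\in[0,1]$ with all $|\tau_j(x_k)|\le1/(4N)$.

Let $T_\tau$ denote translation by $\tau$. Finite real linear combinations of translations form a commutative integral domain. Over this domain, the $N+1$ rows of the matrix $(T_{\tau_j(x_k)})_{k,j}$ satisfy a non-trivial linear relation. By Cramer's rule, each of its coefficients $P_k$ can be taken to be zero or a signed minor of order at most $N$. The $P_k$ thus involve only translations by at most $1/4$.

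The terms $\varphi_j$ cancel in $\sum_kP_k\,g(x_k,\cdot)$, so this sum is constant on $[\frac14,\frac34]$. But it is a non-trivial linear combination of rational functions $1/(1+x_k+(u+\tau)^2)$, whose poles $-\tau\pm\mathrm i\sqrt{1+x_k}$ are pairwise distinct. Such a function is not constant on any interval. q.e.d.

## 6 Conclusion

We have shown that the finite horizon in the theorem of Schäfer and Zimmermann can be removed for all bounded systems with a prescribed modulus of continuity, without stability or fading memory. Whether this is possible depends on the activation function. It fails for every Hölder continuous sigmoid, and it holds after an arbitrarily small, absolutely continuous modification. The enlargement of the state space is then at most a constant factor in $J+n$ for a scalar input. For several inputs, it grows with the required accuracy at the rate that a single time step already forces.

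The theorem concerns what RNNs can represent. Its sigmoid comes from a category argument and its networks use exact real arithmetic, so it gives neither a training method nor robustness to rounding. We also leave open whether delay one suffices for exact reproduction, and whether the factor $4^I$ and the term $I^2$ in theorem 3 can be reduced.
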